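# THE BRACKETING CLT FOR MARTINGALE DIFFERENCE ARRAYS: A CORRECTION AND A PROOF WITHOUT STRATIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Jun and Levental [1] state an equicontinuity theorem and a uniform CLT for martingale difference arrays under a Lindeberg condition, a bracketing entropy condition, and a bound on conditional variances of pairs. We show that both statements are false as printed, and we prove corrected versions in which the variance bound is placed on the bracketing cells. A bound in probability gives equicontinuity in probability, and a bound in mean gives equicontinuity in mean. The proof chains through decreasing upper envelopes. It needs one elementary exponential inequality, and no stratification, stopping times or majorizing measures.

## 1. Introduction and the main results

Ossiander [10] proved the uniform CLT for i.i.d. observations under $L_2$ bracketing. Her argument, like that of Bass [3], truncates anew at every level of a chain, a device called stratification or adaptive truncation. It is also the basis of the proofs in Van der Vaart and Wellner [12] and Pollard [11]. For martingale versions see Bae and Levental [2], Nishiyama [8, 9], and Bae *et al.* [1], whose Remark 1 describes stratification as apparently unavoidable.

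This note gives a short proof that avoids it. The main theorem of [1] cannot be proved exactly as printed, because it is false. We therefore recall its statement first and say what has to change.

For each $n$, let $(\mathcal E_{nj})_{0\le j\le j(n)}$ be a finite filtration, with conditional expectations $E_{nj}$. For $f$ in an index set $\mathcal F$, let $V_{nj}(f)$ be square integrable and $\mathcal E_{nj}$-measurable, with $E_{n,j-1}V_{nj}(f)=0$. Put $S_n(f)=\sum_{j=1}^{j(n)}V_{nj}(f)$.

**Definition 1.** For nonempty $A\subset\mathcal F$, put
$$\Delta_{nj}(A)=\sup_{f,g\in A}|V_{nj}(f)-V_{nj}(g)|,\qquad F_{nj}=\sup_{f\in\mathcal F}|V_{nj}(f)|,$$
$$\sigma_n^2(A)=\sum_jE_{n,j-1}\Delta_{nj}(A)^2,\qquad \rho_n^2(A)=E\sigma_n^2(A).$$
For $A=\{f,g\}$ write $\sigma_n(f,g)$ and $\rho_n(f,g)$. The bracketing number $N_{[\,]}(\epsilon,\mathcal F,\rho_n)$ is the least size of a partition of $\mathcal F$ whose cells all satisfy $\rho_n(A)\le\epsilon$.

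The proof in [1] treats such suprema as adapted random variables. When they are not, we replace $\Delta_{nj}(A)$ and $F_{nj}$ by their least $\mathcal E_{nj}$-measurable majorants [12, Lemma 1.2.1]. We write $E^*$ and $P^*$ for outer expectation and probability, and set $0/0=0$.

Theorem 1 of [1] assumes
$$P^*\Big(\sup_{f,g}\frac{\sigma_n^2(f,g)}{\rho_n^2(f,g)}\ge L\Big)\to0\quad\text{for some constant }L,\tag{1}$$
$$\sum_jEF_{nj}^2\,1\{F_{nj}>\eta\}\to0\quad\text{for all }\eta>0,\tag{2}$$
$$\int_0^{\delta_n}\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,\rho_n)}\,d\epsilon\to0\quad\text{whenever }\delta_n\downarrow0,\tag{3}$$
and asserts that
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E^*\omega_n(\delta)=0,\quad\text{where}\quad\omega_n(\delta)=\sup_{\rho_n(f,g)\le\delta}|S_n(f)-S_n(g)|.\tag{4}$$

There are two separate obstacles, both exhibited in Section 5. A variance bound that holds only in probability does not give a conclusion in mean (Example 1). A bound on pairs does not give even a conclusion in probability (Example 2). We keep (2) and (3), and move the variance bound from pairs to cells.

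**Definition 2.** Finite partitions $\mathcal P_{nq}$ of $\mathcal F$, given for $q\ge0$ and all large $n$, are *admissible* if $\rho_n(A)\le2^{-q}$ for all $A\in\mathcal P_{nq}$ and
$$\lim_{p\to\infty}\limsup_{n\to\infty}J_{np}=0,\quad\text{where}\quad J_{np}=\sum_{q\ge p}2^{-q}\sqrt{\log(2|\mathcal P_{nq}|)}.\tag{5}$$
For such partitions put $R_{nq}=4^q\max_{A\in\mathcal P_{nq}}\sigma_n^2(A)$.

In place of (1) we use one of the conditions
$$\lim_{L\to\infty}\limsup_{n\to\infty}P\Big(\sup_qR_{nq}>L\Big)=0,\tag{6}$$
$$\limsup_{n\to\infty}\,\sup_qER_{nq}<\infty.\tag{7}$$
Since $R_{nq}\le\max_{A\in\mathcal P_{nq}}\sigma_n^2(A)/\rho_n^2(A)$, condition (6) holds whenever (1) holds with cells in place of pairs.

**Theorem 1.** *Condition (3) implies that the partitions attaining $N_{[\,]}(2^{-q},\mathcal F,\rho_n)$ are admissible. Fix these or any other admissible partitions, and assume (2).*

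(a) *For every $L>0$, the events $G_n=\{\sup_qR_{nq}\le L\}$ satisfy*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E^*\big(1_{G_n}\omega_n(\delta)\big)=0.\tag{8}$$
*Consequently, under (6),*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*(\omega_n(\delta)>t)=0\quad\text{for all }t>0.\tag{9}$$

(b) *Under (7), the full conclusion (4) holds, and hence so does (9).*

In the independent case, where each $\Delta_{nj}(A)$ is independent of $\mathcal E_{n,j-1}$, we have $R_{nq}\le1$. There (2) and (3) alone give (4).

Let $B(\mathcal F)$ be the space of bounded functions on $\mathcal F$ with the supremum norm.

**Theorem 2.** *Assume (2), and assume that some admissible partitions satisfy (6) or (7). Let $\rho$ be a totally bounded pseudometric on $\mathcal F$ such that*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\rho(f,g)\le\delta}\rho_n(f,g)=0.\tag{10}$$
*If the finite dimensional distributions of $S_n$ converge to those of a Gaussian process $Z$, then $Z$ has a version with bounded, uniformly $\rho$-continuous paths, and $S_n\Rightarrow Z$ in $B(\mathcal F)$.*

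*Proof.* For large $n$, the paths of $S_n$ are almost surely bounded, because $\mathcal P_{n0}$ is finite and its cells have finite $\Delta_{nj}(A)$. By (9) and (10), $S_n$ is asymptotically uniformly $\rho$-equicontinuous in probability. On a totally bounded index set, this property and finite dimensional convergence imply weak convergence to a limit with bounded, uniformly continuous paths [12, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]. $\square$

Condition (10) is automatic when $\rho_n=\rho$. It is absent from [1], but some such condition is needed (Remark 3).

Theorem 1 rests on an inequality for a single row, in which we drop the index $n$.

**Proposition 1.** *Let $G$ be an event, let $\epsilon>0$, and put $\epsilon_q=2^{-q}\epsilon$. Let $\mathcal P_0,\mathcal P_1,\dots$ be finite partitions of $\mathcal F$ whose cells have square integrable $\Delta_j(A)$, and suppose that*
$$E\Big(1_G\max_{A\in\mathcal P_q}\sigma^2(A)\Big)\le\epsilon_q^2\quad\text{for all }q\ge0.$$
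*Then, with $h_q=\sqrt{\log(2|\mathcal P_q|)}$,*
$$E^*\Big(1_G\max_{A\in\mathcal P_0}\sup_{f,g\in A}|S(f)-S(g)|\Big)\le32\sum_{q\ge0}\epsilon_qh_q+2\sum_jE\Big(2F_j-\frac{\epsilon}{h_0}\Big)^+.\tag{11}$$

*Remark 1.* The closest earlier work is Nishiyama's. Condition (6) is a dyadic form of his condition on the quadratic modulus, and (11) is a variant of his maximal inequality [8, Theorem 2.5], restated in [9]. The corrected result in probability is thus essentially his, and he proves it by stratification. What is offered here is the proof, together with the counterexamples.

Stratification serves to make each link of the chain bounded, so that a Bernstein inequality applies. But an upper tail estimate needs only an upper bound on the summands. If $V_j(f)$ is approached through decreasing upper envelopes, every link is bounded above by zero. A single telescoping sum then suffices, and the other tail follows by changing signs. The only truncation left is at the start of the chain, where (2) enters.

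The separate ingredients are known. The exponential supermartingale is of the kind used by Freedman [4]. For the one-sided sub-Gaussian behavior of variables of constant sign, see Maurer [7]. Bounding a maximum by Jensen's inequality, and intersecting brackets to make them monotone, are standard devices; see Massart [6]. We do not know of an earlier proof that combines these facts to remove stratification.

## 2. Proof of Theorem 1

By a diagonal argument, (3) gives
$$\lim_{\delta\downarrow0}\limsup_n\int_0^\delta\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,\rho_n)}\,d\epsilon=0.$$
The bracketing numbers are nonincreasing in $\epsilon$. Hence they are all finite for large $n$, and the minimal partitions satisfy
$$J_{np}\le2\int_0^{2^{-p}}\sqrt{\log\big(2N_{[\,]}(\epsilon,\mathcal F,\rho_n)\big)}\,d\epsilon.$$
They are therefore admissible.

We now prove (8) for any events $G_n$ such that $\sup_qE(1_{G_n}R_{nq})\le L$ for all large $n$. This covers the events in (a), and it gives (b) with $G_n$ the whole sample space.

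Fix $p$ so large that $\limsup_nJ_{np}<\infty$. Then $|\mathcal P_{np}|\le N$ for some constant $N$ and all large $n$. Put
$$O_n=\max_{A\in\mathcal P_{np}}\sup_{f,g\in A}|S_n(f)-S_n(g)|.$$
Apply Proposition 1 with $\mathcal P_q=\mathcal P_{n,p+q}$ and $\epsilon=\sqrt L\,2^{-p}$. The number $\epsilon/h_0$ is at least $2\eta$ for some $\eta>0$ independent of $n$, and
$$(2F_{nj}-2\eta)^+\le\frac2\eta F_{nj}^2\,1\{F_{nj}>\eta\}.$$
By (2), the last term of (11) tends to zero. Thus
$$\limsup_nE^*(1_{G_n}O_n)\le32\sqrt L\,\limsup_nJ_{np}.$$

For each ordered pair $(A,B)$ of cells of $\mathcal P_{np}$, choose $f_{AB}\in A$ and $g_{AB}\in B$ with $\rho_n(f_{AB},g_{AB})\le\delta$, if such points exist. Then
$$\omega_n(\delta)\le2O_n+\sum_{(A,B)}|S_n(f_{AB})-S_n(g_{AB})|.$$
By orthogonality of martingale differences, each summand has $L_2$ norm at most $\delta$. Therefore
$$\limsup_nE^*\big(1_{G_n}\omega_n(\delta)\big)\le64\sqrt L\,\limsup_nJ_{np}+N^2\delta.$$
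Letting $\delta\downarrow0$ and then $p\to\infty$ proves (8). Finally,
$$P^*(\omega_n(\delta)>t)\le P(G_n^c)+t^{-1}E^*\big(1_{G_n}\omega_n(\delta)\big),$$
so (9) follows from (8) and (6) on letting $L\to\infty$. $\square$

## 3. Proof of Proposition 1

Let $k$ be the length of the row. For an adapted square integrable sequence $X=(X_j)_{1\le j\le k}$, write
$$M(X)=\sum_j(X_j-E_{j-1}X_j),\qquad Q(X)=\sum_jE_{j-1}X_j^2.$$
Then $M$ is linear, $M(V(f))=S(f)$ and $Q(\Delta(A))=\sigma^2(A)$. Minima and inequalities between sequences are taken coordinatewise.

**Lemma 1.** *Let $\mathcal C$ be a finite family of such sequences, and let $v,h>0$. Suppose that $\log(2|\mathcal C|)\le h^2$, that $E(1_G\max_{\mathcal C}Q(X))\le v^2$, and that $X_j\le v/h$ for all $j$ and all $X\in\mathcal C$. Then*
$$E\Big(1_G\max_{X\in\mathcal C}M(X)^+\Big)\le2vh.$$

*Proof.* Put $\lambda=h/v$. Since $e^x\le1+x+x^2$ for all $x\le1$,
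$$E_{j-1}e^{\lambda X_j}\le\exp\big(\lambda E_{j-1}X_j+\lambda^2E_{j-1}X_j^2\big).$$
By successive conditioning, $W_X=\exp(\lambda M(X)-\lambda^2Q(X))$ has mean at most $1$. Moreover,
$$1_G\max_XM(X)^+\le\frac1\lambda\log\Big(1+\sum_XW_X\Big)+\lambda\,1_G\max_XQ(X).$$
By Jensen's inequality, the right side has mean at most $h^2/\lambda+\lambda v^2=2vh$. $\square$

*Proof of Proposition 1.* Choose a point $f_A$ in every cell $A$. Let $A_qf$ be the cell of $\mathcal P_q$ containing $f$, and put $\pi f=f_{A_0f}$. Define
$$U^q(f)=\min_{0\le r\le q}\big[V(f_{A_rf})+\Delta(A_rf)\big],\qquad D^q(f)=U^q(f)-U^{q-1}(f)\quad(q\ge1).$$
As $f$ varies, each of $U^q(f)$ and $D^q(f)$ ranges over at most $|\mathcal P_0|\cdots|\mathcal P_q|$ adapted square integrable sequences. Only countably many conditional expectations occur below, so one null set serves for all $f$.

By construction, $V(f)\le U^q(f)\le V(f)+2\Delta(A_qf)$, and $U^q(f)$ decreases in $q$. Hence
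$$-2\Delta(A_{q-1}f)\le D^q(f)\le0.\tag{12}$$

Fix $m\ge1$. Since $V(f_{A_mf})$ is a martingale difference sequence, $E_{j-1}U^m_j(f)\le E_{j-1}\Delta_j(A_mf)$. The Cauchy–Schwarz inequality now gives
$$S(f)\le\sum_jU_j^m(f)\le M(U^m(f))+\sqrt k\,\sigma(A_mf).$$
Substituting $U^m(f)=V(\pi f)+\Delta(A_0f)+\sum_{q=1}^mD^q(f)$, we obtain
$$S(f)-S(\pi f)\le M(\Delta(A_0f))+\sum_{q=1}^mM(D^q(f))+\sqrt k\,\sigma(A_mf).\tag{13}$$

For the first term, put $a=\epsilon/h_0$. Since $\Delta_j(A)\le2F_j$,
$$M(\Delta(A))\le M(\Delta(A)\wedge a)+\sum_j(2F_j-a)^+.$$
Lemma 1 with $v=\epsilon$ and $h=h_0$ gives
$$E\Big(1_G\max_{A\in\mathcal P_0}M(\Delta(A)\wedge a)^+\Big)\le2\epsilon_0h_0.$$

For the links, (12) shows that $D^q(f)\le0$ and $Q(D^q(f))\le4\sigma^2(A_{q-1}f)$. Lemma 1 with $v=4\epsilon_q$ and $h=h_0+\dots+h_q$ gives
$$E\Big(1_G\max_fM(D^q(f))^+\Big)\le8\epsilon_q(h_0+\dots+h_q).$$

For the last term, $E(1_G\max_f\sigma(A_mf))\le\epsilon_m$, which tends to zero as $m\to\infty$.

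Add these bounds and let $m\to\infty$. Since $\sum_{q\ge0}\epsilon_q(h_0+\dots+h_q)=2\sum_{q\ge0}\epsilon_qh_q$, we get
$$E^*\Big(1_G\sup_f\big(S(f)-S(\pi f)\big)^+\Big)\le16\sum_{q\ge0}\epsilon_qh_q+\sum_jE(2F_j-a)^+.$$
Replacing $V$ by $-V$ gives the same bound for $S(\pi f)-S(f)$. If $f$ and $g$ lie in one cell of $\mathcal P_0$, then $\pi f=\pi g$, so the sum of the two bounds is (11). $\square$

## 4. Applications to stationary martingale differences

Let $(X_j)_{j\in\mathbb Z}$ be stationary and ergodic. Put $Y_j=(\dots,X_{j-1},X_j)$, and let $E_j$ denote conditioning on $Y_j$. Let $\mathcal F$ be a class of measurable functions with $Ef(Y_0)^2<\infty$ and $E_{-1}f(Y_0)=0$, and put $\rho(f,g)=\|f(Y_0)-g(Y_0)\|_2$. For measurable $l\le u$, write $[l,u]=\{f:l\le f\le u\}$.

**Theorem 3.** *For each $q\ge0$, let $\mathcal B_q$ be a finite cover of $\mathcal F$ by brackets $[l,u]$ with $\rho(l,u)\le2^{-q}$. Suppose that $\sum_q2^{-q}\sqrt{\log|\mathcal B_q|}<\infty$ and*
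$$\sup_q\,4^q\,E\max_{[l,u]\in\mathcal B_q}E_{-1}(u-l)^2(Y_0)<\infty.\tag{14}$$
*Then $n^{-1/2}\sum_{j=1}^nf(Y_j)$ converges weakly in $B(\mathcal F)$ to a centered Gaussian process with covariance $Ef(Y_0)g(Y_0)$ and uniformly $\rho$-continuous paths.*

*Proof.* Take $V_{nj}(f)=n^{-1/2}f(Y_j)$. Then $\rho_n=\rho$, and $(\mathcal F,\rho)$ is totally bounded. Partition $\mathcal F$ by assigning each $f$ to one bracket of $\mathcal B_q$ that contains it. A cell $A\subset[l,u]$ has $\Delta_{nj}(A)\le n^{-1/2}(u-l)(Y_j)$, so these partitions are admissible. A maximum of sums is at most the sum of the maxima, so stationarity and (14) give (7). The cover $\mathcal B_0$ provides a square integrable envelope, and (2) follows by dominated convergence.

The martingale CLT [5, Corollary 3.1 and the remarks after it] says that row sums converge in law to $N(0,s^2)$ if the Lindeberg condition holds and the summed conditional variances converge in probability to the constant $s^2$. By the ergodic theorem, it applies to each finite linear combination $g$ of members of $\mathcal F$, with $s^2=Eg(Y_0)^2$. This gives finite dimensional convergence, and Theorem 2 applies. $\square$

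*Remark 2.* For functions of a single i.i.d. observation, (14) is automatic. Centering at most doubles the size of a bracket, so Ossiander's theorem follows. In general, (14) holds if condition (13) of [1] is imposed on the pairs of bracket endpoints. We make no claim about Theorem 3 of [1] when that condition is imposed only on members of $\mathcal F$.

## 5. Counterexamples to the printed statements

Take $\mathcal F=\mathbb N$, regarded as a class of constant functions. In both examples, row $n$ depends on $f$ through a map of $\mathbb N$ onto a finite set $T_n$, so we describe the row on $T_n$. All suprema are finite maxima, and no question of measurability arises. The elements of $T_n$ are pairs, and *block $k$* consists of those with first coordinate $k$. A *sign* is a uniform random element of $\{-1,1\}$.

**Example 1: (1), (2), (3) and (6) do not imply (4).** Let $T_n=\{1,\dots,n\}\times\{-1,1\}^n$. Let $K$ take each of the values $1,\dots,n$ with probability $n^{-3/2}$, and the value $0$ otherwise. Let $\xi_1,\dots,\xi_n$ be independent signs, independent of $K$. Let $\mathcal E_{nj}$ be generated by $K,\xi_1,\dots,\xi_j$, and put
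$$V_{nj}(k,s)=n^{-1/2}\,1\{K=k\}\,s_j\xi_j,\qquad1\le j\le n.$$

Condition (2) holds because $F_{nj}\le n^{-1/2}$. Every $\sigma_n(A)$ vanishes on $\{K=0\}$, an event of probability $1-n^{-1/2}$. Hence (1) holds, and (6) holds for any partitions.

We have $\rho_n(T_n)\le2n^{-1/4}$. Each block has $\rho_n\le2n^{-3/4}$, and each singleton has $\rho_n=0$. Therefore
$$\int_0^\infty\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,\rho_n)}\,d\epsilon\le2n^{-1/4}\sqrt{\log n}+2n^{-3/4}\sqrt{\log(n2^n)}\to0,$$
which gives (3).

On $\{K\ne0\}$, however, $S_n(K,\xi)-S_n(K,-\xi)=2\sqrt n$. Thus $E\omega_n(\delta)\ge2$ as soon as $2n^{-1/4}\le\delta$. This contradicts Theorem 1 of [1]. The step that fails there is the removal, under an expectation, of an event whose probability tends to zero.

**Example 2: (1), (2) and (3) do not imply (9) or the CLT.** Let $T_n$ consist of the pairs $t=(k,B)$ with $1\le k\le n$, $B\subset\{1,\dots,n^2\}$ and $|B|\le n$. Then $|T_n|\le n(n^2+1)^n$. Take the following variables, all independent:

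- $K$, uniform on $\{1,\dots,n\}$;
- $X_1,\dots,X_n$, uniform on $\{1,\dots,n^2\}$;
- signs $\xi_1,\dots,\xi_n$ and $\zeta(t)$, $t\in T_n$.

The filtration reveals $K$ at time $0$, the pair $(X_j,\xi_j)$ at time $j\le n$, and $\zeta$ at time $j(n)=n+1$. Put
$$V_{nj}(t)=\frac{\xi_j}{\sqrt n}+\frac{1\{K=k\}}n\Big(1_B(X_j)-\frac{|B|}{n^2}\Big)\quad(j\le n),\qquad V_{n,n+1}(t)=\frac{\zeta(t)}n.$$

Condition (2) holds because $F_{nj}\le2n^{-1/2}$. The term $\xi_j/\sqrt n$ cancels in differences, and the second term has conditional second moment at most $n^{-3}$. For $s\ne t$, the last step contributes exactly $2n^{-2}$ to $\sigma_n^2(s,t)$. Hence
$$2n^{-2}\le\sigma_n^2(s,t)\le6n^{-2}.$$
The same bounds hold for $\rho_n^2(s,t)$, so the ratio in (1) never exceeds $3$.

All oscillations $\Delta_{nj}(A)$ are at most $2/n$, so $\rho_n^2(T_n)\le8/n$. For $j\le n$, the oscillation over block $k$ vanishes unless $K=k$, so each block has $\rho_n^2\le8/n^2$. Therefore
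$$\int_0^\infty\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,\rho_n)}\,d\epsilon\le\sqrt{\frac{8\log n}n}+\frac{\sqrt{8\log|T_n|}}n\to0,$$
which gives (3).

Taking $B=\{X_1,\dots,X_n\}$, we find at every sample point
$$S_n(K,B)-S_n(K,\emptyset)\ge1-\frac3n.\tag{15}$$
All $\rho_n$-distances are at most $\sqrt6/n$, so (9) fails.

Finally, for each $f$ the summed conditional variances tend to $1$, and $S_n(f)-n^{-1/2}\sum_j\xi_j\to0$ in $L_2$. The finite dimensional limit is thus the constant process $Z(f)\equiv Z_0$, with $Z_0$ standard normal. All hypotheses of Theorem 2 of [1] hold, and so does (10) with $\rho=0$. Weak convergence to $Z$ would force $\sup_{f,g}|S_n(f)-S_n(g)|\to0$ in probability, contrary to (15).

The step that fails in [1] is the verification of its display (10), where a supremum over a cell is taken out of a conditional expectation. In this example every pair has $\sigma_n^2\le6/n^2$, while block $K$ has $\sigma_n^2$ of order $1/n$.

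*Remark 3.* Condition (10) cannot simply be dropped from our Theorem 2, even for independent summands. Take $V_{nj}(f)=n^{-1/2}(\xi_j+1\{f=n\}\xi_j')$ for $f\in\mathbb N$ and $j\le n$, with independent signs $\xi_j,\xi_j'$. Condition (2) holds, and the partition into $\{n\}$ and its complement is admissible with $R_{nq}=0$. The finite dimensional limit is again constant in $f$. Yet $S_n(n)-S_n(n+1)$ is asymptotically standard normal, so weak convergence in $B(\mathcal F)$ fails.
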